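# When a Queue-Length Threshold Suffices for the Selection of Service Type in a Closed Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed Markovian queue of Hassin and Wang, in which one server offers $N$ customers a fast and a slow service, and the slow service keeps a customer active $r>1$ times longer on average. The manager maximizes the mean number of active customers. Hassin and Wang conjectured that a threshold strategy, which serves slowly exactly when the queue is short, is near optimal. We show that for fixed $r$ and large $N$ the answer depends on which service is more efficient, that is, yields more activity per unit of service time. If the fast service is at least as efficient, one explicit threshold is within $(1+o(1))\log_r N$ active customers of the full-information optimum, simultaneously for all such service rates. No threshold chosen without knowing the rates has a better first-order guarantee. If the slow service is more efficient, the worst-case loss of the best threshold is $(1+o(1))\sqrt{2N/\pi}$, asymptotically the same as that of offering only the more efficient service. The positive result follows from an inequality that holds for every $N$.

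## 1. Introduction

A server that works for a fixed population determines its own future demand. A short service relieves the present queue, but the customer who receives it comes back sooner. An operator who charges a fleet of electric vehicles faces this trade-off, as does a crew that can either patch or overhaul a machine. A natural rule is to give the long service while few customers wait, and the short one otherwise.

This rule ignores information that matters. The flow of future requests depends on which services the active customers received, and the queue length does not reveal this. Hassin and Wang (2022) modeled the situation with $N$ customers and two service types. They found that the optimal strategy may use this information, and need not be monotone in the queue length, already for $N=3$. Yet the best queue-length threshold lost at most $0.27\%$ in their computations for $N=3,4$. They conjectured that thresholds are near optimal, and restricted their numerical study of larger systems to them.

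In this paper, we examine this conjecture for general $N$. Relative error is too coarse a test for large systems. Always using the more efficient service loses at most about $\sqrt{2N/\pi}$ active customers, so this is all that state-dependent selection can gain. When the system is critically loaded, however, this quantity is the entire mean queue under that rule. The question is how much of the possible gain a threshold captures.

We find two different answers, separated exactly by the line on which the two services are equally efficient. With diminishing returns to service time, as in battery charging, a threshold misses only a logarithmic amount. With increasing returns, every threshold can miss almost all of the gain.

### 1.1. Literature review

The closest work is that of Hassin and Wang (2022). They solve the case $N=2$, enumerate the strategies for $N=3,4$, and treat $N\to\infty$ with fixed rates, in which limit the server is always busy. We know of no earlier guarantee for their model that is uniform in the service rates and better than order $\sqrt N$.

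Monotone strategies are optimal in classical service-rate control, where the queue length is the whole state; see George and Harrison (2001). Elmachtoub et al. (2026) study the choice of service depth in an open queue with exogenous arrivals. Chan et al. (2014) use a fluid model of an open system to show that congestion-triggered speedup can create a second, congested equilibrium when it increases returns. Their mechanism is the one behind our negative result. We quantify it in steady state, for every threshold and against the optimal strategy.

If active customers are viewed as occupied circuits, the model is a loss system with a controlled arrival stream. Comparing a static rule with a fluid bound through Erlang's formula is standard there; see Levi and Radovanović (2010). Logarithmic thresholds were used by Bell and Williams (2001) to prevent idleness. Xie et al. (2025) obtain logarithmic regret against the fluid bound in overloaded loss networks, and Bray (2026) identifies the source of this gap.

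Balseiro et al. (2023) note, in a pricing model, that in degenerate cases the optimum itself is a square-root term below the fluid bound, so that a different benchmark is needed. The same difficulty arises here, and we construct such a benchmark. Its analysis adapts the classical maximum principle for weakly coupled systems (Protter and Weinberger 1967).

### 1.2. Our contribution

We fix the ratio $r>1$ of the mean activity times and allow the service rates to depend on $N$. The *regret* of a strategy is the mean number of active customers that it loses relative to the optimal strategy.

When the fast service is at least as efficient, we prove for every $N$ that the regret of a threshold is at most the threshold itself plus an explicit idleness term (Theorem 1). For large $N$, the threshold $\lceil \log_r N+\sqrt{\log_r N}\,\rceil$ then has regret at most $(1+o(1))\log_r N$, whatever the load. This is optimal to first order among thresholds that do not depend on the service rates (Theorem 2).

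When the slow service is more efficient, the worst-case regret of the best threshold is asymptotic to $\sqrt{2N/\pi}$ (Theorem 3). There are rates for which every threshold has a mean queue of order at least $\sqrt N$, while the optimal mean queue is $O(N^{1/4}\sqrt{\ln N})$.

Conjecture 1 of Hassin and Wang proposes that three particular thresholds suffice for large $N$. We show that this fails if it is read uniformly in the rates. For equally efficient services at critical load, all three have a mean queue of order at least $\sqrt N$, whereas $O(\ln N)$ is attainable (Corollary 1).

Section 2 gives the model. Sections 3 and 4 treat the two sides of the equal-efficiency line, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. The model

There are $N$ customers and one server. A fast service has rate $\mu_h$ and is followed by an activity period of rate $\lambda_h$. A slow service has the corresponding rates $\mu_l<\mu_h$ and $\lambda_l<\lambda_h$. All times are independent and exponential. A customer whose activity ends is inactive until her next service is completed. As in Hassin and Wang (2022), the service type may be changed whenever the state changes.

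We choose the time unit so that $\lambda_l=1$ and $\lambda_h=r$. The *efficiencies* of the two types are
$$\rho_h=\mu_h/r,\qquad \rho_l=\mu_l .$$

The state is $z=(x,y)$, where $x$ and $y$ count the customers who are active after a fast and a slow service, respectively. Write
$$n=x+y,\qquad i=N-n,\qquad D=rx+y$$
for the number of active customers, the number of inactive customers, and the total return rate.

A strategy is a function $a(x,y)\in[0,1]$. When $i\ge1$, $x$ increases by one at rate $a\mu_h$ and $y$ increases by one at rate $(1-a)\mu_l$. They decrease by one at rates $rx$ and $y$. Denote the generator by $G^a$.

Every state leads to $(0,0)$, so the stationary distribution is unique. Capital letters $X,Y,I$ denote stationary variables, and $p_i=\mathbb P(I=i)$. The system efficiency and the mean queue are
$$S(a)=\mathbb E[X+Y],\qquad L(a)=\mathbb E I=N-S(a).$$
Their optimal values are $S^*$ and $L^*$. History-dependent strategies do not improve these values (Puterman 1994, Chapters 8 and 11).

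*Threshold $j\in\{0,\dots,N\}$* uses the slow service when $1\le i\le j$ and the fast service when $i>j$. Its regret is
$$R(j)=S^*-S(j)=L(j)-L^*.$$
The three strategies of Hassin and Wang's Conjecture 1 are $j=0,1,N$.

Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences. "Large $N$" means $N\ge N_0(r)$.

Let $u_h$ and $u_l$ be the fractions of time spent on the two services, and let $\mu=a\mu_h+(1-a)\mu_l$ be the current service rate. Balancing flows gives $\mathbb EX=\rho_hu_h$ and $\mathbb EY=\rho_lu_l$, so
$$S=\rho_hu_h+\rho_lu_l,\qquad u_h+u_l=1-p_0. \tag{1}$$
It also gives
$$\mathbb E[D;\,I=i]=\mathbb E[\mu;\,I=i+1],\qquad 0\le i<N. \tag{2}$$

We next record what a single service type achieves. If only a type of efficiency $\rho$ is used, the number of active customers has a truncated Poisson distribution. Its mean is $\rho(1-B(N,\rho))$, where $B$ is Erlang's loss formula. At the critical load $\rho=N$, the probability $p_i$ is proportional to $w_i=\prod_{k=0}^{i-1}(1-k/N)$. For $0\le J\le N$, put
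$$M_N(J)=\frac{\sum_{0\le i\le J}i\,w_i}{\sum_{0\le i\le J}w_i}.$$
This function is nondecreasing, $M_N(J)\le J$, and $M_N(N)=NB(N,N)$. Since $w_i\le e^{-i(i-1)/(2N)}$ and $w_{\lfloor t\sqrt N\rfloor}\to e^{-t^2/2}$, dominated convergence yields
$$\frac{M_N(J)}{\sqrt N}\to\frac{\int_0^b te^{-t^2/2}\,dt}{\int_0^b e^{-t^2/2}\,dt}
\qquad\text{if } \frac J{\sqrt N}\to b\in(0,\infty]. \tag{3}$$
The limit is $\sqrt{2/\pi}$ when $b=\infty$.

Now let $\rho=\max\{\rho_h,\rho_l\}$. By (1), $S^*\le\min\{N,\rho\}$. Both $\rho B(N,\rho)$ and $\rho(1-B(N,\rho))$ increase with $\rho$. Hence using only the more efficient type has regret at most $NB(N,N)$, and for all rates
$$\min\{R(0),R(N)\}\le NB(N,N)=(1+o(1))\sqrt{2N/\pi}. \tag{4}$$

## 3. System optimization when the fast service is at least as efficient

In this section $\rho_h\ge\rho_l$. Equivalently,
$$\mu_h-\mu_l\ge(r-1)\mu_l. \tag{5}$$
We first compare all strategies with a system whose server never idles. We then choose a threshold that nearly reproduces that system.

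### 3.1. Dynamic programming

For an integer $m\ge0$, *benchmark $m$* is the following chain on $\mathbb Z_+^2$. The server has an unlimited supply of customers. It serves fast when $n<m$ and slowly when $n\ge m$. Activity periods end as before.

Let $G_m$ be its generator. For a discount rate $\beta>0$, define
$$V_m(z)=\mathbb E_z\int_0^\infty e^{-\beta t}\,n(t)\,dt .$$
Then $0\le V_m\le n/\beta+\mu_h/\beta^2$, and
$$\beta V_m=n+G_mV_m. \tag{6}$$
With $e_h=(1,0)$ and $e_l=(0,1)$, let $v_k(z)=V_m(z+e_k)-V_m(z)$ be the value of an additional active customer of type $k\in\{h,l\}$. The following lemma is the main step. Its proof is in Appendix A.

**Lemma 1.** *Suppose that $\rho_h\ge\rho_l$. For every $m\ge1$ and $\beta>0$, in every state,*
$$0\le v_h\le v_l\le1,\qquad \mu_hv_h\ge\mu_lv_l,\qquad \beta V_m\le\beta V_{m-1}+1 .$$

Intuitively, an additional customer lowers the switching level seen by the others from $m$ to $m-1$ for as long as she is active. The two types of additional customer therefore disturb the system in the same way, but for different lengths of time. This gives a pair of linear equations for their values, and (5) is the condition under which we can determine the signs of the solution.

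**Theorem 1.** *Suppose that $\rho_h\ge\rho_l$. For every $N$ and every $0\le j<N$,*
$$R(j)\le j+\rho_l\,p_0(j),$$
*where $p_0(j)$ is the probability that the server is idle under threshold $j$.*

*Proof.* Take any strategy $a$ and compare it with benchmark $N$. If $n<N$, then
$$G^aV_N-G_NV_N=-(1-a)(\mu_hv_h-\mu_lv_l)\le0 .$$
If $n=N$, the same difference is $-\mu_lv_l\le0$. Since $\mathbb E[G^aV_N]=0$ in steady state, (6) and Lemma 1 give
$$S(a)\le\beta\,\mathbb EV_N(X,Y)\le\beta V_N(0,0)+\beta N .$$

Threshold $j$ agrees with benchmark $m=N-j$ except when $i=0$. There the benchmark has the additional term $\mu_lv_l\le\rho_l$. Taking expectations under threshold $j$,
$$S(j)\ge\beta\,\mathbb EV_m(X,Y)-\rho_lp_0(j)\ge\beta V_m(0,0)-\rho_lp_0(j).$$
By Lemma 1, $\beta V_N(0,0)\le\beta V_m(0,0)+j$. Thus $S(a)-S(j)\le j+\rho_lp_0(j)+\beta N$. Let $\beta\downarrow0$. ∎

### 3.2. A logarithmic threshold

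Set
$$\ell=\log_rN,\qquad j_N=\lceil\ell+\sqrt\ell\,\rceil .$$
When most active customers received the fast service, they return at a rate near $rN$. If also $\rho_l\le N$, slow service makes each further decrease of the queue at least about $r$ times less likely. This suggests that $\ell$ levels of slow service reduce the idle probability to $1/N$.

This reasoning fails when slowly served customers accumulate. In that event, however, the fast service clears the queue quickly. The next lemma, proved in Appendix C, shows that at least one of these two effects always operates.

**Lemma 2.** *For large $N$ and all $\rho_h\ge\rho_l>0$, threshold $j_N$ satisfies*
$$\min\{\rho_lp_0,\ \mathbb E(I-j_N)^+\}\le C\sqrt\ell .$$

We also need two lower bounds, proved in Appendix D.

**Lemma 3.**

*(a) If $\rho_h=\rho_l=N$, then $L(j)(2L(j)+1)\ge Nr^{-j}/2$ for every threshold $j$.*

*(b) If $\rho_h=N$ and $\rho_l=N-d$, where $0<d<N$, then $L^*(2L^*+1)\ge d/2$.*

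**Theorem 2.** *Fix $r>1$. For large $N$,*
$$\sup_{\rho_h\ge\rho_l>0}R(j_N)\le\log_rN+C\sqrt{\log_rN}.$$
*Conversely, every $j\in\{0,\dots,N\}$ satisfies*
$$\sup_{\rho_h\ge\rho_l>0}R(j)\ge\log_rN-2\log_r\log_rN-C .$$

*Proof.* Besides Theorem 1, we have the trivial bound $R(j)\le L(j)\le j+\mathbb E(I-j)^+$. The first claim follows from Lemma 2.

For the converse, first let $\rho_h=\rho_l=N$. Then $L=Np_0$ by (1), so either alternative in Lemma 2 gives
$$L^*\le L(j_N)\le\ell+C\sqrt\ell\le2\ell. \tag{7}$$
If $j\le\ell-2\log_r\ell-\log_r42$, Lemma 3(a) gives $L(j)(2L(j)+1)\ge21\ell^2$. Hence $L(j)\ge3\ell$ and $R(j)\ge\ell$.

For the remaining $j$, note that $X\le N-j$ under threshold $j$, and $\mathbb EY\le\rho_l$. Let $\rho_l\downarrow0$ and $\rho_h\uparrow\infty$. Then $S^*\to N$, so the supremum of $R(j)$ is at least $j$. ∎

The fluid bound $S^*\le\min\{N,\rho_h\}$ could not have given this theorem. For $\rho_h=N$ and $\rho_l=N/2$, Lemma 3(b) shows that the optimum is at least $c\sqrt N$ below that bound. More generally, if $\rho_h=N$, $\rho_l=N-d$ and $d/(\ln N)^2\to\infty$, then Theorem 2 and Lemma 3(b) give
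$$L(j_N)/L^*\to1. \tag{8}$$

**Corollary 1.** *Fix $r>1$ and let $\rho_h=\rho_l=N$. For large $N$, each of the thresholds $0,1,N$ has mean queue at least $c\sqrt N$, whereas $L^*\le(1+o(1))\log_rN$.*

*Proof.* Use Lemma 3(a) for $j=0,1$, the equality $L(N)=L(0)$, and (7). ∎

In particular, threshold $1$ is not optimal for all $N$ when the services are equally efficient, contrary to what the computations for $N=2,3$ suggested.

## 4. System optimization when the slow service is more efficient

We now exchange the two efficiencies in (8). Put
$$\sigma=\frac{r-1}4,\qquad \theta_0=\frac{r-1}{r+1},\qquad c_0=\min\Big\{\frac13,\ \frac{\theta_0}2,\ \frac{\sigma^2}4\Big\},$$
and consider the rates
$$\rho_l=N,\qquad \rho_h=N-d,\qquad (\ln N)^2\le d\le c_0N. \tag{9}$$
They satisfy $\mu_h\ge(1+2\sigma)N>\mu_l$, as the model requires. The first lemma, proved in Appendix E, applies to all thresholds.

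**Lemma 4.** *There is $\varepsilon=\varepsilon(r)\in(0,1)$ such that, for large $N$ and under (9), every threshold $j$ satisfies $L(j)\ge M_N(\varepsilon d)$.*

A high threshold does nothing to shorten a queue that lies below it. A low threshold fails for a different reason. Fast service brings customers back early, which calls for more fast service. Since the fast service is less efficient, the system can become trapped in using it.

The trap can be avoided by observing the types of the active customers. The *capped threshold $(j,K)$* serves fast if and only if
$$i>j\quad\text{and}\quad i+x<K .$$
It returns to the slow service when the queue is very long, as does the strategy $00{*}|10|0$ that Hassin and Wang found to be optimal in some instances with $N=3$. The next lemma is proved in Appendix F.

**Lemma 5.** *For large $N$ and under (9), some capped threshold has mean queue at most $C\sqrt{d\ln(N/d)}$.*

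**Theorem 3.** *Fix $r>1$. As $N\to\infty$,*
$$\sup_{\rho_l/r<\rho_h<\rho_l}\ \min_{0\le j\le N}R(j)=(1+o(1))\sqrt{2N/\pi}.$$
*Moreover, if $\rho_l=N$ and $\rho_h=N-\sqrt N$, then for large $N$*
$$\min_jL(j)\ge c\sqrt N,\qquad L^*\le CN^{1/4}\sqrt{\ln N}.$$

*Proof.* The upper bound on the supremum is (4). For the lower bound, take $d=N^{3/4}$ in (9). Lemma 4 and (3) give $\min_jL(j)\ge(1-o(1))\sqrt{2N/\pi}$, while Lemma 5 gives $L^*=o(\sqrt N)$. The last assertion follows in the same way with $d=\sqrt N$. ∎

**Remark.** A loss of order $\sqrt N$ does not require the ratio of the efficiencies to approach one. For $\rho_l=N$ and $\rho_h=(1-t)N$ with fixed $t\in(0,c_0]$, the same lemmas give
$$\min_jR(j)\ge\Big(\sqrt{2/\pi}-C\sqrt{t\ln(1/t)}-o(1)\Big)\sqrt N .$$
The limiting coefficient is positive for all sufficiently small $t$.

## 5. Concluding remarks

For a fixed ratio of activity times, the worst-case regret of the best threshold is at most logarithmic in $N$ on one side of the equal-efficiency line, and of square-root order on the other. A manager who faces diminishing returns to service time needs to know only $N$ and $r$, and to observe only the queue. Under increasing returns, even a threshold tuned to the exact rates can leave a queue that is polynomially longer than necessary.

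The lower bound in Theorem 2 concerns a threshold that must work for all rates with $\rho_h\ge\rho_l$. We do not know whether a threshold tuned to such rates has regret bounded independently of $N$. Our proofs use two service types, exponential times, and a centralized decision. Larger menus, other distributions, and incentives for selfish customers to follow $j_N$ are left to future work.

# Appendices

## A. Proof of Lemma 1

Fix $m\ge1$, and write
$$G=G_{m-1},\qquad \chi=\mathbf 1\{n=m-1\},\qquad A=\mu_hv_h-\mu_lv_l,\qquad \Delta=v_l-v_h .$$

**A comparison principle.** Let $\kappa\ge\beta$ be a function of the state, and let $|f|$ grow at most linearly in $n$. Then
$$(\kappa-G)f\ge0\quad\Longrightarrow\quad f\ge0. \tag{10}$$
To see this, let $\phi=n^2+M$, with $M>0$ so large that $G\phi\le\mu_h(2n+1)\le\beta\phi$. For $t>0$, the function $f+t\phi$ attains its minimum and satisfies $(\kappa-G)(f+t\phi)\ge0$. A negative minimum would contradict this inequality. Let $t\downarrow0$.

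All functions to which we apply (10) grow at most linearly.

**Equations for the marginal values.** We claim that
$$(\beta+\lambda_k-G)v_k=1-\chi A,\qquad k\in\{h,l\}. \tag{11}$$
Subtract (6) at $z$ from (6) at $z+e_k$. The reward contributes $1$. The return terms contribute $-\lambda_kv_k(z)$ and the return part of $Gv_k(z)$.

For the service terms, let $k'$ and $k''$ be the types that benchmark $m$ uses at $z+e_k$ and at $z$. Benchmark $m-1$ uses $k'$ at $z$, and
$$v_{k'}(z+e_k)=v_{k'}(z)+v_k(z+e_{k'})-v_k(z).$$
The service terms therefore contribute the service part of $Gv_k(z)$, plus $\mu_{k'}v_{k'}(z)-\mu_{k''}v_{k''}(z)$. The last expression is $-A$ when $n=m-1$ and zero otherwise. This proves (11).

Put $\kappa=\beta+r+(\mu_h-\mu_l)\chi$. Using $A=(\mu_h-\mu_l)v_h-\mu_l\Delta$ and taking linear combinations of (11), we obtain
$$(\kappa-G)v_h=1+\mu_l\chi\Delta, \tag{12}$$
$$(\beta+1-G)\Delta=(r-1)v_h, \tag{13}$$
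$$(\kappa-G)A=\mu_h-\mu_l-(r-1)\mu_lv_l. \tag{14}$$
By (5), $\kappa\ge r+(r-1)\mu_l\chi$.

**Lower bounds.** Let $t$ be the maximum of $(-\Delta)^+$ on the finite set $\{n=m-1\}$. By (12),
$$(\kappa-G)\Big(v_h+\frac t{r-1}\Big)\ge\mu_l\chi(\Delta+t)\ge0 .$$
Thus $v_h\ge-t/(r-1)$ everywhere. Then (13) and (10) give $\Delta\ge-t/(1+\beta)$ everywhere. It follows that $t\le t/(1+\beta)$, so $t=0$. Hence $v_h\ge0$ and $\Delta\ge0$.

**Upper bounds.** Now let $t$ be the larger of $(r-1)/r$ and the maximum of $\Delta$ on $\{n=m-1\}$. By (12),
$$(\kappa-G)\Big(\frac t{r-1}-v_h\Big)\ge\frac{rt}{r-1}-1+\mu_l\chi(t-\Delta)\ge0 .$$
Thus $v_h\le t/(r-1)$. Then (13) and (10) give $\Delta\le t/(1+\beta)<t$ everywhere, which forces $t=(r-1)/r$. Consequently $v_l=v_h+\Delta\le1$.

The right side of (14) is now nonnegative by (5). Hence $A\ge0$ by (10).

**Changing the level.** Equation (6) gives $(\beta-G)(V_m-V_{m-1})=\chi A$. Adding (11) for $k=l$ yields
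$$(\beta-G)(V_m-V_{m-1}+v_l)=1-v_l\le1 .$$
By (10), $V_m-V_{m-1}+v_l\le1/\beta$. Since $v_l\ge0$, the last assertion follows. ∎

## B. Two steady-state estimates

From here on, $G$ denotes the generator of the $N$-customer system under the strategy being considered.

**Lemma 6.**

*(a) Suppose that the strategy serves slowly whenever $1\le i\le j$, and that $D\ge D_0>0$ whenever $i<j$ and $x\ge x_0$. Then*
$$\mathbb P(I=j-k,\ X\ge x_0)\le(\mu_l/D_0)^k\,p_j,\qquad0\le k\le j .$$

*(b) Let $i_0\ge0$ be an integer. Suppose that the strategy serves fast whenever $i>i_0$ and $y\ge y_0-1$, and that $D\le D_1<\mu_h$ whenever $i\ge i_0$ and $y\ge y_0$. Then*
$$\mathbb E[(I-i_0)^+;\ Y\ge y_0]\le\frac{\mu_h}{\mu_h-D_1}.$$

*Proof.* (a) For $k<j$, the set $\{i\le k,\ x\ge x_0\}$ can be entered only by a slow completion from $\{i=k+1,\ x\ge x_0\}$. Every return from its level $i=k$ leaves it. Balancing the flows gives
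$$D_0\,\mathbb P(I=k,\ X\ge x_0)\le\mu_l\,\mathbb P(I=k+1,\ X\ge x_0).$$
Iterating proves the claim.

(b) We may assume $D_1\ge0$, since otherwise the expectation is zero. For $k\ge i_0$, the set $\{i\ge k+1,\ y\ge y_0\}$ can be entered only by a return from $\{i=k,\ y\ge y_0\}$. Every completion from its level $i=k+1$ leaves it. With $q=D_1/\mu_h$, this gives
$$\mathbb P(I=k+1,\ Y\ge y_0)\le q\,\mathbb P(I=k,\ Y\ge y_0).$$
Hence $\mathbb P(I\ge i_0+k,\ Y\ge y_0)\le q^k$. Sum over $k\ge1$. ∎

**Lemma 7.** *Let $Z$ be a function of the state whose jumps have size at most $b$, and let the total transition rate be at most $T$. If $\psi$ has Lipschitz constant $\kappa$, then*
$$|\mathbb E[\psi(Z)\,GZ]|\le\kappa Tb^2/2 .$$

*Proof.* Let $\Psi'=\psi$. Taylor's formula gives $|G\Psi(Z)-\psi(Z)GZ|\le\kappa Tb^2/2$, and $\mathbb E[G\Psi(Z)]=0$. ∎

## C. Proof of Lemma 2

Write $j=j_N$ and $\delta=\ln r/(10\sqrt\ell)$. For large $N$,
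$$j\le2\ell,\qquad \delta\le\tfrac1{12},\qquad e^{5\delta}\le\sqrt r,\qquad j+\frac j{r-1}\le\delta N .$$
It suffices to bound one of the two quantities in the lemma by $C/\delta$.

If $\rho_h\ge(1+\delta)N$, apply Lemma 6(b) with $i_0=j$, $y_0=0$ and $D_1=rN$. It gives $\mathbb E(I-j)^+\le2/\delta$.

If $\rho_l\le N/r$, apply Lemma 6(a) with $x_0=0$ and $D_0=N-j$. It gives $p_0\le r^{-j}(1-j/N)^{-j}\le2/N$ for large $N$, so $\rho_lp_0\le2$.

We may therefore assume that
$$N/r<\rho_l\le\rho_h<(1+\delta)N .$$

**Local estimates.** Let $x_0=(1-3\delta)N$. In Lemma 6(a) we may take $D_0=rx_0$, and then
$$\frac{\mu_l}{D_0}\le\frac{1+\delta}{r(1-3\delta)}\le\frac{e^{5\delta}}r\le r^{-1/2}.$$
Since $5\delta j\le\sqrt\ell\,\ln r$, we have $(e^{5\delta}/r)^j\le1/N$. Thus
$$\mathbb P(I=0,\ X\ge x_0)\le1/N,\qquad \mathbb E[(j-I)^+;\ X\ge x_0]\le C. \tag{15}$$

Let $i_0=\max\{j,\lceil N-\rho_h\rceil\}$. When $i\ge i_0$ and $y\ge\delta N$,
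$$D=r(N-i)-(r-1)y\le\mu_h-(r-1)\delta N .$$
Lemma 6(b) gives
$$\mathbb E[(I-i_0)^+;\ Y\ge\delta N]\le C/\delta. \tag{16}$$

**A quantity that both services increase at the same rate.** Put $s=\mu_h/\mu_l-1\in[r-1,2r^2]$ and
$$Z=sy-i=x+(s+1)y-N .$$
Then $GZ=\mu_h\mathbf 1\{i>0\}-rx-(s+1)y$. Let $\gamma=(s+1-r)/s\in[0,1)$. Substituting $x=N-i-y$ and $y=(Z+i)/s$ gives
$$GZ=b(Z)+(r-\gamma)(i-i_0)-\mu_h\mathbf 1\{i=0\}, \tag{17}$$
where
$$b(t)=r(\rho_h-N)+(r-\gamma)i_0-\gamma t .$$
The function $b$ is nonincreasing. If $i_0>j$, then $i_0\le N-\rho_h+1$, so $b(t)\le r$ for all $t\ge0$.

Set $t_0=s\delta N$. The jumps of $Z$ are bounded by $C$ and the total transition rate by $CN$. By Lemma 7, every $\psi$ with Lipschitz constant $1/t_0$ satisfies
$$|\mathbb E[\psi(Z)GZ]|\le C/\delta. \tag{18}$$

**Case 1: $b(2t_0)\le r$.** Let $\psi$ equal $0$ up to $2t_0$, equal $1$ from $3t_0$ on, and be linear in between. If $\psi(Z)>0$, then $b(Z)\le r$ and $y\ge Z/s>\delta N$. From (16)–(18),
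$$\mu_h\,\mathbb E[\psi(Z);\ I=0]\le r+r\,\mathbb E[(I-i_0)^+;\ Y\ge\delta N]+C/\delta\le C/\delta .$$
If $i=0$ and $\psi(Z)<1$, then $y<3\delta N$, so $x>x_0$. By (15), these states have total probability at most $1/N$. Hence $\rho_lp_0\le\mu_hp_0\le C/\delta$.

**Case 2: $b(2t_0)>r$.** In this case $i_0=j$. Let $\psi$ equal $1$ up to $t_0$, equal $0$ from $2t_0$ on, and be linear in between. If $\psi(Z)>0$, then $b(Z)>0$. If in addition $i\le j$, then $y<2\delta N+j/s$, so $x\ge x_0$. From (15), (17) and (18),
$$(r-1)\,\mathbb E[\psi(Z)(I-j)^+]\le r\,\mathbb E[(j-I)^+;\ X\ge x_0]+\mu_h\mathbb P(I=0,\ X\ge x_0)+C/\delta\le C/\delta .$$
If $\psi(Z)<1$, then $y>\delta N$, and these states are covered by (16). Hence $\mathbb E(I-j)^+\le C/\delta$. ∎

## D. Proof of Lemma 3

Markov's inequality gives $\mathbb P(I\le2L)\ge1/2$. Therefore, under any strategy,
$$(2L+1)\max_ip_i\ge1/2. \tag{19}$$

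(a) Here $D\le rN=\mu_h$ and $\mu_l=N$. By (2), $p_{i+1}\le rp_i$ for $i<j$, and $p_{i+1}\le p_i$ for $i\ge j$. Thus $\max_ip_i\le r^jp_0$. By (1), $p_0=L/N$. Apply (19).

(b) Consider any strategy, and set $p_{N+1}=0$. By (2),
$$p_k-p_{k+1}\le\mathbb E[1-D/\mu_h;\ I=k],\qquad 0\le k\le N .$$
The right side is nonnegative, because $D\le rN=\mu_h$. Summing over $k\ge i$ gives $p_i\le1-\mathbb ED/\mu_h\le1-u_h$. By (1), $L\ge d(1-u_h)$. Hence $\max_ip_i\le L/d$, and (19) applies. ∎

## E. Proof of Lemma 4

We first record facts that hold under (9) for every strategy. Put
$$\theta=1-N/\mu_h\in[\theta_0,1),\qquad \nu=\frac d{\theta\rho_h}\in[d/N,\,1],$$
$$U=i+\theta x=N-y-(1-\theta)x .$$
The jumps of $U$ have size at most one, and the total transition rate is at most $2rN$. Each service type decreases $U$ at mean rate $N$. Returns increase it at mean rate $y+(N/\rho_h)x$. Consequently,
$$GU=-i+\frac d{\rho_h}x+N\mathbf 1\{i=0\}=\nu U-(1+\nu)i+N\mathbf 1\{i=0\}. \tag{20}$$
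Also $D=N-i+(r-1)x$, so
$$x\le N/4\quad\Longrightarrow\quad D\le\mu_h-\sigma N. \tag{21}$$

Now define
$$\eta=\min\{\theta_0/24,\ \sigma/48\},\qquad \varepsilon=\frac\eta{8+320r},\qquad J=\varepsilon d .$$

**High thresholds: $j>J$.** For $i<j$, (2) and $D\ge N-i$ give $Np_{i+1}\ge(N-i)p_i$. Thus $p_i/w_i$ is nondecreasing on $\{0,\dots,j\}$. Reweighting a distribution by a nondecreasing function cannot lower its mean. Hence
$$L(j)\ge\mathbb E[I\mid I\le j]\ge M_N(j)\ge M_N(J).$$

**Low thresholds: $j\le J$.** We show that $\mathbb EU\ge\eta N$.

*Step 1: correcting $U$ for the queue above the threshold.* Define $g(0)=0$ and
$$g(i)-g(i-1)=\min\Big\{\frac12,\ \frac{2(i-j)^+}{\sigma N}\Big\},\qquad W=U-g(i).$$
Since $0\le g(i)\le i/2$, we have $U/2\le W\le U$. The quantities $U$ and $g(i)$ never jump in opposite directions, so the jumps of $W$ have size at most one.

Consider a state with $W\le3\eta N$. Then $U\le6\eta N$. It follows that $i+x\le N/4$ and, for large $N$, that $i+1\le\sigma N/4$. If $i<j$, then $Gg=0$. If $i\ge j$, then by (21),
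$$Gg=\frac2{\sigma N}\big[D-(\mu_h-D)(i-j)\big]\le\frac{2r}\sigma-2(i-j).$$
Together with (20), this gives, for large $N$,
$$GW\ge\nu W-2j-2r/\sigma\ge\nu W-3J. \tag{22}$$

Let $Q$ be the sum, over the transitions from this state, of the rate times the squared jump of $W$. Slowly served customers return at rate $y\ge N/2$, and each such return raises $W$ by at least $1/2$. Hence
$$N/8\le Q\le2rN. \tag{23}$$

*Step 2: a test function.* Let $\alpha=64J/N\le1/8$ and
$$F(t)=\tanh(\alpha(t-\eta N)).$$
Then $F''=-2\alpha FF'$ and $|F'''|\le4\alpha^2F'$. Also $F'(t+h)\le2F'(t)$ for $|h|\le1$. Taylor's formula gives
$$GF(W)\ge F'(W)\,\big[GW-\alpha Q\,(F(W)+2\alpha)\big].$$

If $W\le\eta N/2$, then $F(W)\le-\tanh(32\eta J)\le-3/4$ for large $N$. By (22) and (23), the bracket is at least
$$-3J+\alpha N/16=J .$$
If $\eta N/2<W\le3\eta N$, the bracket is at least
$$\eta d/2-3J-\tfrac54\,\alpha\cdot2rN=\eta d/2-(3+160r)J=J .$$
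If $W>3\eta N$, the bounds on the jumps and rates give directly
$$GF(W)\ge-4rN\,F'(3\eta N).$$

*Step 3: stationarity.* We have $\mathbb E[GF(W)]=0$, and $F'\ge F'(0)$ on $[0,2\eta N]$. Therefore
$$\mathbb P(W\le2\eta N)\le\frac{4rN}J\cdot\frac{F'(3\eta N)}{F'(0)}\le\frac{16rN}J\,e^{-128\eta J}.$$
Since $J\ge\varepsilon(\ln N)^2$, this is at most $1/2$ for large $N$. Hence $\mathbb EU\ge\mathbb EW\ge\eta N$.

Taking expectations in (20) now gives $(1+\nu)L(j)\ge\nu\,\mathbb EU\ge\eta d$. Thus
$$L(j)\ge\eta d/2\ge J\ge M_N(J). \qquad ∎$$

## F. Proof of Lemma 5

Let $\Lambda=\ln(N/d)\ge1$, and use the capped threshold with
$$j=\Big\lceil\frac2\sigma\sqrt{d\Lambda}\Big\rceil,\qquad K=\big\lceil N\sqrt{\Lambda/d}\,\big\rceil .$$
Under (9), $K\ge\sqrt N$ and $K/N\le2/\sqrt{\ln N}$. For large $N$ we therefore have
$$4\le K\le N/4,\qquad \sigma K\le N,\qquad j\le\frac4\sigma\sqrt{d\Lambda}\le\frac{4d}{\sigma N}K\le\sigma K .$$
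The cap ensures that $X\le K$ in steady state.

**States away from the cap.** The strategy serves fast exactly when $i>j$ and $y\ge N-K+1$. Apply Lemma 6(b) with $i_0=j$ and $y_0=N-K+2$, using (21). It gives
$$\mathbb E[I;\ Y\ge N-K+2]\le j+r/\sigma. \tag{24}$$

**Idleness when $x$ is large.** By (2), $Np_{i+1}\le Np_i+(r-1)\mathbb E[X;\ I=i]$. By (1), $Np_0\le L$. Summing over $i<j$ gives
$$Np_j\le L+(r-1)K .$$
If $i<j$ and $x\ge K/2$, then $D\ge N-j+2\sigma K\ge N+\sigma K$. Moreover,
$$(1+\sigma K/N)^{-j}\le e^{-\sigma Kj/(2N)}\le e^{-\Lambda}=d/N .$$
Lemma 6(a) therefore gives
$$N\,\mathbb P(I=0,\ X\ge K/2)\le\frac dN\big(L+(r-1)K\big). \tag{25}$$

**The remaining states.** Let $U$ and $\theta$ be as in Appendix E. Let $\psi$ equal $0$ up to $\theta K/2$, equal $1$ from $\theta(K-1)$ on, and be linear in between. Its Lipschitz constant is at most $C/K$.

If $y\le N-K+1$, then $U\ge\theta(i+x)\ge\theta(K-1)$, so $\psi(U)=1$. If $i=0$ and $\psi(U)>0$, then $x>K/2$. By (20) and Lemma 7,
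$$\mathbb E[I;\ Y\le N-K+1]\le\mathbb E[\psi(U)I]\le\frac{dK}{\rho_h}+N\,\mathbb P(I=0,\ X\ge K/2)+\frac{CN}K .$$

Add (24), and use (25), $d/N\le1/3$ and $\rho_h\ge2N/3$. We obtain
$$L\le\frac L3+j+C\Big(1+\frac{dK}N+\frac NK\Big).$$
Each of $1$, $j$, $dK/N$ and $N/K$ is at most $C\sqrt{d\Lambda}$. Hence $L\le C\sqrt{d\ln(N/d)}$. ∎
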